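# Sharp Limits on Bias Reduction by Weights in Post-Scaled Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Mnet of Kim and Jeon [2014] and Kim [2014] shrinks with a weighted ridge penalty and then multiplies the result by $1+\lambda$. For duplicated covariates, suitable weights make the fitted values unbiased. We determine how much of this survives on arbitrary designs. We study the ridge part of the method under the squared loss, with weights that may depend on the design in any way but not on the response. Our criterion is the fraction of the signal of each covariate that is not lost to squared bias.

For fixed $\lambda$ and designs of rank $r\to\infty$, the largest fraction that can be guaranteed is $1-\lambda^2+O(1/r)$ if $\lambda<1$. It is asymptotic to $4\sqrt{\log r/r}$ if $\lambda=1$, and to $C_\lambda/\sqrt r$, with an explicit constant, if $1<\lambda\le\infty$. For $\lambda>1$ and $p$ covariates, weights that add up a nonnegative function of the pairwise correlations guarantee at best the order $p^{-2/3}$, while a quadratic program attains the optimal order $r^{-1/2}$. If the fraction is averaged over the covariates, the optimal rate for $1<\lambda<\infty$ becomes $r^{-(\lambda-1)/(2\lambda)+o(1)}$.

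**Keywords:** weighted Mnet penalty, post-scaling, univariate regression, Laplacian penalty, minimax bias

# 1 Introduction

## 1.1 Overview

A ridge penalty stabilizes regression on highly correlated covariates at the price of bias. Zou and Hastie [2005] proposed to offset the bias by multiplying the estimator by $1+\lambda$, where $\lambda$ is the ridge parameter. The correction is exact for orthogonal covariates, but it overshoots when covariates are duplicated.

Kim and Jeon [2014] removed this overshoot by giving each covariate a ridge weight equal to the sum of its absolute correlations. Kim [2014] carried the construction to twice differentiable convex losses, through their quadratic approximations. That thesis also gives conditions under which the weighted Mnet equals the post-scaled weighted ridge estimator on the signal covariates. It presents bias reduction as a main advantage of the weights, and illustrates with two identical covariates that the limit $\lambda\to\infty$ can be optimal.

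Most designs are neither orthogonal nor made of exact copies. In this paper we ask how much bias the best possible weights remove on a general design, and how close the proposed weights come to them. We use the squared loss and weights that do not depend on the response. Our results are the following.

- For every fixed $\lambda\in(0,\infty]$, we find the fraction of signal that the best weights guarantee for every covariate, including the leading constant as the rank $r$ grows. It has a phase transition at $\lambda=1$. At $\lambda=\infty$ it is asymptotic to $16/(3\sqrt{3r})$.

- For $\lambda>1$, we show that the absolute correlation weights are rate optimal among all weights built from a nonnegative adjacency measure. That whole class is polynomially suboptimal: it guarantees order $p^{-2/3}$, whereas order $p^{-1/2}$ is attainable.

- For the weights whose equivalent Laplacian-type penalty is convex, we obtain the exact minimax approximation error for every $r\ge2$ and every $\lambda$.

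- For the average over the covariates and $1<\lambda<\infty$, we show that the optimal rate has the exponent $(\lambda-1)/(2\lambda)$.

## 1.2 Outline of the paper

Section 2 reviews related work. Section 3 defines the criterion and states the theorems. Section 4 gives a quadratic program for the weights, and Section 5 concludes. The proofs are collected in the Appendix.

# 2 Literature Review: Post-Scaling and Weights for Correlated Covariates

## 2.1 The post-scaled weighted ridge estimator

We divide the data by $\sqrt n$, so that the standardized design $X=(x_1,\dots,x_p)$ has columns of length one. Then $A=X'X=(a_{jk})$ is the correlation matrix. For $W=\mathrm{diag}(w_1,\dots,w_p)$, the post-scaled weighted ridge estimator is

$$\hat\beta=(1+\lambda)\arg\min_\beta\Big\{\|y-X\beta\|^2+\lambda\sum_jw_j\beta_j^2\Big\}.\tag{2.1}$$

Its limit at $\lambda=\infty$ is the weighted univariate regression estimator $\hat\beta_j=x_j'y/w_j$.

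Put $\eta=\lambda/(1+\lambda)$, with $\eta=1$ at $\lambda=\infty$. By the normal equations, $\hat\beta$ also minimizes

$$\|y-X\beta\|^2+\eta\,\beta'(W-A)\beta.\tag{2.2}$$

For $w_j=\sum_k|a_{jk}|$, the last term is the Laplacian penalty of Huang et al. [2011]. This identity is due to Kim and Jeon [2014]; see Section 2.3 and Theorem 1 of Kim [2014]. The thesis also considers weights $w_j=1+\sum_{k\ne j}\phi(a_{jk})$ with $\phi(a)=\max(a,0)^6$ or $\phi(a)=I(|a|>0.6)$.

## 2.2 Univariate regression and diagonal scaling

Genovese et al. [2009] study variable selection by univariate regression. Liu and Dobriban [2020] and Zhao and Zhu [2019] compute its accuracy under random designs, without covariate-specific weights. In heritability estimation, Speed et al. [2012] weight genetic markers so that the weighted sums of their squared correlations are nearly constant.

The weighted univariate fit can be made exactly unbiased if and only if the columns form a scalable frame for their span, in the sense of Kutyniok et al. [2013]. Chen et al. [2015] measure the distance from scalability by a nonnegative least squares problem, which we use in Section 4. Diagonal preconditioning, as in Jambulapati et al. [2020], optimizes a condition number. That quantity has no finite worst case over designs of a given rank $r\ge2$.

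To our knowledge, no earlier work determines the worst-case bias of (2.1) under optimal weights.

# 3 Theoretical Properties: Minimax Bias over Weights and Designs

## 3.1 Definition of the explained fraction

Let $y=X\beta^*+e$, where $e$ has mean zero and covariance $(\sigma^2/n)I$. Define

$$K=\sum_j\frac{x_jx_j'}{w_j},\qquad h(u)=\frac{(1+\lambda)u}{u+\lambda},\qquad g(u)=2h(u)-h(u)^2,$$

with $h(u)=u$ at $\lambda=\infty$. We allow $w_j=\infty$, which means $\hat\beta_j=0$. By continuity, this does not change any optimal value below. The fitted vector is $X\hat\beta=Hy$ with $H=h(K)$, so

$$E\|X\hat\beta-X\beta^*\|^2=\|(I-H)X\beta^*\|^2+\frac{\sigma^2}{n}\mathrm{tr}H^2 .$$

We study the first term, which is a lower bound on the risk at every noise level. The **explained fraction** of covariate $j$ is

$$R_j=1-\|(I-H)x_j\|^2=x_j'g(K)x_j .$$

It equals $1$ for an unbiased fit and $0$ for the zero estimator. Overshooting can make it negative.

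By convexity, $1-\min_jR_j$ is the largest squared bias over $\|\beta^*\|_1\le1$. If instead the coefficients are centered and uncorrelated with equal variances, then $1-p^{-1}\sum_jR_j$ is the expected squared bias divided by $E\|X\beta^*\|^2$. Accordingly we define

$$V_\lambda(r)=\inf_X\sup_W\min_jR_j,\qquad \bar V_\lambda(r)=\inf_X\sup_W\frac1p\sum_jR_j .$$

The infima run over designs of rank at most $r$ with any number of unit columns. The weights are chosen after the design is seen.

## 3.2 Arbitrary weights

For $1<\lambda\le\infty$, the function $g$ is positive exactly on $(0,u_0)$, where $u_0=2\lambda/(\lambda-1)$, and $u_0=2$ at $\lambda=\infty$. With $g_+=\max(g,0)$, put

$$\alpha(u)=2u\,g(u)+\int_{2u}^\infty g_+(v)\,dv,\qquad C_\lambda=2\Big(\frac1\eta\max_{u\ge0}\alpha(u)\Big)^{1/2}.$$

**Theorem 1** *Fix $\lambda$ and let $r\to\infty$.*

*(a) If $0<\lambda<1$, then $0\le V_\lambda(r)-(1-\lambda^2)=O(1/r)$.*

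*(b) If $\lambda=1$, then $V_\lambda(r)\sim4\sqrt{\log r/r}$.*

*(c) If $1<\lambda\le\infty$, then $V_\lambda(r)\sim C_\lambda/\sqrt r$. In particular, $C_2=3\sqrt2$ and $C_\infty=16/(3\sqrt3)$.*

*The same statements hold if the infimum is restricted to nonsingular designs with $p=r$.*

For finite $\lambda$ there are two choices that ignore the correlations. Letting $W\to0$ gives $R_j\to1-\lambda^2$, and $W=\infty$ gives $R_j=0$. Theorem 1 shows that, in the worst case, the advantage of the best weights over the better of these choices tends to zero.

Least favorable designs can be taken to have a single factor. Let $e_0,\dots,e_N$ be orthonormal and let $0<\rho_j<1$. The **one-factor design** is

$$x_0=e_0,\qquad x_j=\sqrt{\rho_j}\,e_0+\sqrt{1-\rho_j}\,e_j,\quad j=1,\dots,N.\tag{3.1}$$

Each covariate needs a small weight if its own component $e_j$ is to be fitted. Together, many small weights overshoot the factor $e_0$.

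## 3.3 Comparison with adjacency weights and the Laplacian penalty

An **adjacency rule** sets $w_j=b+\sum_{k\ne j}\phi(a_{jk})$, where $b>0$ and $\phi:[-1,1]\to[0,\infty)$. Both $b$ and $\phi$ may depend on $p$ and $\lambda$. The three rules in Section 2.1 have this form.

**Theorem 2** *Let $p\ge2$.*

*(a) For every $\lambda\in(0,\infty]$ and every design with $p$ covariates, the weights $w_j=\sum_k|a_{jk}|$ give $\min_jR_j\ge p^{-2/3}$. On some design of rank two, they give $\min_jR_j\le4p^{-2/3}/\eta$.*

*(b) For $1<\lambda\le\infty$ and every adjacency rule, some design with $p$ covariates has $\min_jR_j\le34u_0\,p^{-2/3}$.*

So for fixed $\lambda>1$, replacing $|a|$ by another adjacency measure improves the guarantee by at most a constant factor. By Theorem 1, leaving the class improves it by a factor of order $p^{1/6}$, and no more.

The penalty in (2.2) is convex if and only if $W\succeq A$, or equivalently $\|K\|\le1$, where $\|\cdot\|$ is the operator norm. For such weights let $B_j=1-x_j'Hx_j$. This is the minimum of (2.2) when $y=x_j$, that is, the approximation error of the penalty. Since $0\preceq H\preceq I$, we have $B_j^2\le1-R_j\le B_j$.

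**Theorem 3** *For every $r\ge2$ and $\lambda\in(0,\infty]$,*

$$\sup_{\mathrm{rank}X\le r}\ \inf_{W:\|K\|\le1}\ \max_jB_j=\frac{(r-1)\eta}{(1+\sqrt{r\eta})^2}.$$

*An equicorrelated design with $p=r$ attains the supremum.*

Here $\lambda$ may vary with $r$. With a convex penalty in (2.2), the worst-case bias can be made to vanish if and only if $r\lambda\to0$.

## 3.4 Average over the covariates

In Theorem 1 a single badly fitted covariate suffices to make the criterion small. For $\lambda>1$ the average is also small on some designs, but it follows a different law.

**Theorem 4** *Fix $1<\lambda<\infty$ and let $\gamma=(\lambda-1)/(2\lambda)$. There is $c_\lambda>0$ such that, as $r\to\infty$,*

$$c_\lambda\,r^{-\gamma}\le\bar V_\lambda(r)\le r^{-\gamma+o(1)}.$$

*Equal weights, with a common value depending on the design, attain the lower bound. The upper bound holds already for designs with $p=\lceil r\log r\rceil$. At $\lambda=\infty$, we have $\bar V_\infty(r)\sim16/(3\sqrt{3r})$.*

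The oracle weighted ridge estimator of Kim [2014] is (2.1) applied to the signal covariates, so these bounds apply to it. They do not conflict with the oracle property proved there, whose condition A3 keeps the ridge term small.

At $\lambda=\infty$, coordinatewise thresholding does not help either.

**Remark.** Let $p\ge4$ and $a_{jk}=\sqrt{3/p}$ for $j\ne k$. Let $\beta^*\sim N(0,I)$, and let $e$ be Gaussian and independent of $\beta^*$. Every square integrable estimator of the form $\hat\beta_j=f_j(x_j'y)$ satisfies

$$1-\frac{E\|X(\hat\beta-\beta^*)\|^2}{E\|X\beta^*\|^2}\le\frac{(\mathrm{tr}A^2)^2}{\mathrm{tr}A\;\mathrm{tr}A^3}\sim\frac{16}{3\sqrt{3p}}.$$

*Proof of Remark.* Project each coordinate of the error, in $L^2$, onto the linear functions of $(\beta^*,e)$. This does not increase the risk. By joint normality, it replaces $f_j(x_j'y)$ by $d_jx_j'y$ for some real $d_j$. With $D=\mathrm{diag}(d_j)$, the risk is therefore at least $\|X(I-DA)\|_F^2$.

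This expression is convex and symmetric in $(d_j)$, so it is minimized at some $D=dI$. There it equals $\mathrm{tr}A-2d\,\mathrm{tr}A^2+d^2\mathrm{tr}A^3$. Minimize over $d$, and use $\mathrm{tr}A=p$, $\mathrm{tr}A^2=4p-3$ and $\mathrm{tr}A^3\sim(3p)^{3/2}$. ∎

# 4 Optimization Algorithm

The weights that attain the constants in Theorem 1 come from an existence argument. For $\lambda>1$, the optimal order is reached by the following procedure, which does not depend on $\lambda$.

1. Find $\hat d\ge0$ that minimizes the convex quadratic $\sum_{j,k}a_{jk}^2d_jd_k-2\sum_jd_j$.
2. Put $\hat K=\sum_j\hat d_jx_jx_j'$ and return $w_j=\|\hat K\|/\hat d_j$.

Step 1 is the least squares problem of Chen et al. [2015], and it is close to the weighting of Speed et al. [2012].

**Proposition 1** *On every design of rank $r$, these weights satisfy $\|K\|=1$ and $\min_jR_j\ge2/(1+\sqrt r)$ for all $\lambda\in(0,\infty]$.*

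On the rank two design of Theorem 2(a), for example, they explain more than $82\%$ of every covariate for all $p$. The guarantee of the absolute correlation weights tends to zero on that design.

# 5 Concluding remarks

We determined how far design-dependent weights can reduce the bias of post-scaled ridge regression. For $\lambda>1$ and $p$ covariates, adjacency weights guarantee an explained fraction of order $p^{-2/3}$, and the best weights guarantee $(C_\lambda+o(1))p^{-1/2}$. The exact correction seen with duplicated covariates therefore cannot be extended to general designs.

The results concern bias, and the positive ones do not bound the variance separately. Weights that use the response are not covered. For a general convex loss, the results apply to the quadratic approximation in Theorem 1 of Kim [2014], with $A$ the Hessian scaled to unit diagonal and weights that are functions of $A$. We make no claim beyond that approximation. For finite $\lambda$, Theorem 4 identifies the exponent but leaves a factor $r^{o(1)}$ undetermined.

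# Appendix

We regard the columns as vectors in $\mathbb R^r$. As the weights vary, $K$ runs through the cone

$$\mathcal C=\Big\{\sum_jd_jx_jx_j':d_j\ge0\Big\}.$$

We write $k_1\ge\dots\ge k_r\ge0$ for the eigenvalues of $K$. On $[0,\infty)$ we have $g\le1$ and $g(u)\le2u/\eta$. Also $g(0)=0$ and $g'(0)=2/\eta$. Each lemma is stated after the first proof that uses it.

## Proof of Theorem 1

**Lower bounds.** In case (a), let $W\to0$. Then $H$ tends to $1+\lambda$ times the projection onto the column space, and $R_j\to1-\lambda^2$.

Now let $\lambda\ge1$. Suppose that a design of rank at most $r$ satisfies

$$\min_jx_j'g(K)x_j<\varepsilon\quad\text{for all }K\in\mathcal C.\tag{A.1}$$

Put $G(u)=\int_0^ug$ and $\Psi(u)=G(u)-\varepsilon u$. For $b>0$, minimize $\mathrm{tr}\,\Psi(K)$ over the compact set $\{K\in\mathcal C:\|K\|\le b\}$.

The derivative in the direction $x_jx_j'$ is $x_j'g(K)x_j-\varepsilon$, which is negative for some $j$ by (A.1). Hence a minimizer has $k_1=b$. Since $\min_{[0,b]}\Psi\le0$, it follows that

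$$\mathrm{tr}\,\Psi(K)\ge\Psi(b)+r\min_{[0,b]}\Psi\quad\text{for all }K\in\mathcal C\text{ with }\|K\|\le b.\tag{A.2}$$

*Case (b).* Here $g(u)=4u/(1+u)^2$. Fix $\kappa>0$, and suppose that (A.1) holds with $\varepsilon=\kappa\sqrt{\log r/r}$ along a sequence $r\to\infty$. Apply (A.2) with $K=0$ and $b=1/\varepsilon$.

Since $g\ge\varepsilon$ on $[\varepsilon,1/\varepsilon]$, the minimum of $\Psi$ on $[0,b]$ is attained in $[0,\varepsilon]$. It equals $-(1+o(1))\varepsilon^2/8$. Also $\Psi(b)\sim4\log(1/\varepsilon)\sim2\log r$. Thus $\kappa^2/8\ge2$, that is, $\kappa\ge4$.

*Case (c).* Suppose that (A.1) holds with $\varepsilon=\kappa/\sqrt r$ along a sequence $r\to\infty$. Let $u_1$ be the maximizer of $\alpha$ from Lemma 3. Lemma 1 with $f=g$ gives $K\in\mathcal C$ such that

$$k_1=u_1,\qquad\sum_ik_i\{g(k_i)-\varepsilon\}<0.\tag{A.3}$$

Assume first that $2u_1\ge u_0$, so that $\alpha(u_1)=2u_1g(u_1)$. Since $g>0$ on $(0,u_1]$, the minimum of $u\{g(u)-\varepsilon\}$ on $[0,u_1]$ is $-(1+o(1))\eta\varepsilon^2/8$. Then (A.3) gives $u_1g(u_1)\le\eta\kappa^2/8$ in the limit.

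Assume next that $2u_1<u_0$. For $u\le u_1$ we have $G(2u)-2ug(u)=\alpha(0)-\alpha(u)$, which is nonpositive by Lemma 3. By (A.3),

$$\mathrm{tr}\,\Psi(2K)\le\sum_i\{G(2k_i)-2k_ig(k_i)\}\le\alpha(0)-\alpha(u_1)=G(u_0)-\alpha(u_1).$$

On the other hand, $G>0$ on $(0,u_0]$ and $G(u)\sim u^2/\eta$ at zero. So (A.2) with $b=u_0$ gives

$$\mathrm{tr}\,\Psi(2K)\ge G(u_0)-\varepsilon u_0-(1+o(1))\,r\eta\varepsilon^2/4 .$$

Under either assumption, $\alpha(u_1)\le\eta\kappa^2/4$. This says that $\kappa\ge C_\lambda$.

**Upper bounds.** We use the design (3.1) with $N=r-1$, which is nonsingular. Suppose that some weights give $R_j\ge\varepsilon$ for all $j$. By Lemma 2, there is $u\ge0$ such that

$$g(u)\ge\varepsilon,\qquad u\ge\frac\eta2\sum_{j=1}^N\rho_j\{\varepsilon-\rho_jg(u)\}_+ .\tag{A.4}$$

*Case (a).* Take every $\rho_j$ equal to $\rho=(1-\lambda^2)/2$. If $\varepsilon\ge1-\lambda^2$, then (A.4) and $g\le1$ give $u\ge N\eta\rho^2/2$. Therefore

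$$\varepsilon\le g(u)=1-\lambda^2\Big(1-\frac{1+\lambda}{u+\lambda}\Big)^2\le1-\lambda^2+\frac4u=1-\lambda^2+O(1/r).$$

*Case (b).* Take $\rho_j=e^{-j\Delta}$ with $\Delta=(\log r)/(2N)$, and put $\rho_0=1$. We may assume that $\varepsilon>\rho_N=r^{-1/2}$. We have $\rho_{j-1}-\rho_j=(e^\Delta-1)\rho_j$ and $\varepsilon\le g(u)\le1$. Hence (A.4) gives

$$4(e^\Delta-1)u\ge\int_{\rho_N}^1\{\varepsilon-\rho g(u)\}_+\,d\rho\ge\frac{(\varepsilon-r^{-1/2})^2}{2g(u)}.$$

Since $ug(u)\le4$, we obtain $(\varepsilon-r^{-1/2})^2\le32(e^\Delta-1)\sim16\log r/r$.

*Case (c).* Fix $\kappa>C_\lambda$, and let $\bar g$ be the function in Lemma 3. It is strictly decreasing on its support. Let $F_0$ be its inverse on $[0,\bar g(0)]$, extended by zero to the right. Then $F_0$ is convex and nonincreasing, its integral is $\alpha(u_1)$, and $F_0(g(u))\ge u$ for $0\le u\le u_0$.

Interpolate $F_0$ linearly on a fine grid, and add a small positive multiple of $(2-z)_+$. This produces a finite sum $F(z)=\sum_lm_l(t_l-z)_+$, with $m_l,t_l>0$, such that

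$$F(g(u))>u\ \text{ on }[0,u_0],\qquad\frac12\sum_lm_lt_l^2=\int_0^\infty F<\frac{\eta\kappa^2}4 .$$

Put $\varepsilon=\kappa/\sqrt r$. For each $l$, take $N_l=\lceil2m_lt_l^2/(\eta\varepsilon^2)\rceil$ covariates with $\rho_j=\varepsilon/t_l$. For large $r$ these values are below one and $\sum_lN_l\le N$. Choose the remaining $\rho_j$ arbitrarily.

The first part of (A.4) forces $u<u_0$. The second gives

$$u\ge\sum_lN_l\frac{\eta\varepsilon^2}{2t_l^2}\{t_l-g(u)\}_+\ge F(g(u))>u .$$

This contradiction shows that $V_\lambda(r)\le\kappa/\sqrt r$ for large $r$.

The formulas in the proof of Lemma 3 give $u_1=2$ and $\alpha(u_1)=3$ at $\lambda=2$. They give $u_1=4/3$ and $\alpha(u_1)=64/27$ at $\lambda=\infty$. The stated values of $C_2$ and $C_\infty$ follow. ∎

**Lemma 1** *For every design, every continuous $f$ and every $b>0$, there is $K\in\mathcal C$ with $k_1=b$ and*

$$\min_jx_j'f(K)x_j=\frac{\sum_ik_if(k_i)}{\sum_ik_i}.$$

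*Proof.* For a probability vector $\omega$, put $\Sigma_\omega=\sum_j\omega_jx_jx_j'$ and $K_\omega=b\Sigma_\omega/\|\Sigma_\omega\|$. Since $\mathrm{tr}\,\Sigma_\omega=1$, the matrix $K_\omega$ is continuous in $\omega$.

Map $\omega$ to the set of probability vectors supported on the minimizers of $j\mapsto x_j'f(K_\omega)x_j$. This correspondence on the simplex has nonempty convex values and a closed graph. By the theorem of Kakutani [1941], it has a fixed point $\omega$. At that point the minimum equals $\mathrm{tr}\{\Sigma_\omega f(K_\omega)\}$, and $\Sigma_\omega=K_\omega/\mathrm{tr}K_\omega$. ∎

**Lemma 2** *For the design (3.1) and any weights, put*

$$v_j=\frac1{w_j+(1-\rho_j)/\lambda},\qquad u=\frac1{w_0}+\sum_{j=1}^N\rho_jv_j .$$

*Then $R_0\le g(u)$, and $R_j\le\rho_jg(u)+2v_j/\eta$ for $j\ge1$.*

*Proof.* By continuity we may assume that $\lambda$ and the weights are finite. Write $H=(1+\lambda)P$, where $P=I-(I+K/\lambda)^{-1}$. Put $q_j=(1-\rho_j)v_j/\lambda\in(0,1)$ and $m=1+u/\lambda$.

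The matrix $I+K/\lambda$ is diagonal outside its row and column $0$. The Schur complement of that diagonal block is $m$. Block inversion gives

$$I-P=\mathrm{diag}(0,1-q_1,\dots,1-q_N)+\frac{\xi\xi'}m,\qquad\xi_0=1,\quad\xi_j=-q_j\sqrt{\frac{\rho_j}{1-\rho_j}} .$$

Thus $P_{00}=1-1/m$ and $H_{00}=h(u)$. Since $\xi'x_j=\sqrt{\rho_j}(1-q_j)$, we have

$$e_0'Px_j=\sqrt{\rho_j}\{1-(1-q_j)/m\}\ge\sqrt{\rho_j}\,P_{00},$$

$$x_j'Px_j=\rho_j+(1-\rho_j)q_j-\frac{\rho_j(1-q_j)^2}m\le\rho_jP_{00}+(1+\rho_j)q_j\le\rho_jP_{00}+\frac{v_j}\lambda .$$

Both claims now follow from $R_j\le2x_j'Hx_j-(e_0'Hx_j)^2$, which holds for all $j\ge0$. ∎

**Lemma 3** *Let $1<\lambda\le\infty$. There is $u_1\in(0,u_0)$ such that $\alpha$ increases on $[0,u_1]$ and decreases afterwards. There is also a continuous convex function $\bar g\ge g_+$ on $[0,\infty)$ with bounded support and integral $\alpha(u_1)$.*

*Proof.* We have $\alpha'(u)/2=\min\{(ug)'(u),\ (ug)'(u)-g(2u)\}$.

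At $\lambda=\infty$ the two entries are $4u-3u^2$ and $u^2$, so $u_1=4/3$. For finite $\lambda$, put $z=u/\lambda$ and $z_0=u_0/\lambda$. Then $g=(\lambda^2-1)z(z_0-z)/(1+z)^2$. Differentiation shows that, for $z>0$, the two entries have the signs of

$$2z_0-3z-z^2\qquad\text{and}\qquad(2z_0+1)+(2z_0-1)z-(2z_0+4)z^2 .$$

Each changes sign once, from positive to negative, and the first is negative at $z_0$. This proves the first claim.

Let $T$ be the tangent line to $g$ at $u_1$. The equation $\alpha'(u_1)=0$ says that $T(2u_1)=g_+(2u_1)$. Define $\bar g=T$ on $[0,2u_1]$ and $\bar g=g_+$ afterwards. This function is continuous and its integral is $\alpha(u_1)$.

We claim that $T\ge g$ on $[0,2u_1]$. At $\lambda=\infty$ this follows from concavity. For finite $\lambda$, the polynomial $(u+\lambda)^2\{T(u)-g(u)\}$ equals $(u-u_1)^2\ell(u)$ with $\ell$ affine. Its value at $u=-\lambda$ is $\lambda^2(1+\lambda)^2>0$, and its value at $2u_1$ is nonnegative. So $\ell\ge0$ on $[-\lambda,2u_1]$, which proves the claim. Since $T$ is nonnegative at $0$ and at $2u_1$, we get $\bar g\ge g_+$.

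If $2u_1\ge u_0$, then $\bar g=T_+$ is convex. Otherwise $\lambda$ is finite, and $T-g$ has a double zero at $u_1$ and a zero at $2u_1$. By Rolle's theorem, $g''$ vanishes between these points. Since $g''(u)$ has the sign of $2u-\lambda-3$, both $g$ and $g_+$ are convex on $[2u_1,\infty)$. Finally, $T\ge g$ to the left of $2u_1$ implies $g'(2u_1)\ge T'$. Hence $\bar g$ is convex. ∎

## Proof of Theorem 2

Put $\delta=p^{-1/3}$. We use the bound

$$R_j\le\frac2\eta\,x_j'Kx_j=\frac2\eta\sum_k\frac{a_{jk}^2}{w_k}.\tag{A.5}$$

By the *rank two design* we mean $x_2=\dots=x_p$ and $a_{12}=\delta$.

(a) The matrix $W-A$ is diagonally dominant with nonnegative diagonal, so $\|K\|\le1$. On $[0,1]$ we have $g(u)\ge h(u)\ge u$. Using $w_k\le p$ and the Cauchy–Schwarz inequality, we get

$$R_j\ge\sum_k\frac{a_{jk}^2}{w_k}\ge\max\Big\{\frac1{w_j},\frac{w_j^2}{p^2}\Big\}\ge p^{-2/3}.$$

On the rank two design, $w_1\ge p\delta$ and $w_k\ge p-1$ for $k\ge2$. So (A.5) gives $R_1\le(2/\eta)\{1/(p\delta)+\delta^2\}=4p^{-2/3}/\eta$.

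(b) Suppose that a rule gives $\min_jR_j\ge\varepsilon$ on every design with $p$ covariates, where $\varepsilon=34u_0p^{-2/3}$. Then $\varepsilon\le1$. Note also that $2/\eta\le4$. We apply the rule to three designs.

First, take two covariates with correlation $\sqrt\delta$ that are orthogonal to all the others. Both have weight at least $b+\phi(\sqrt\delta)$. By (A.5),

$$b+\phi(\sqrt\delta)\le8/\varepsilon .$$

Second, take the rank two design, for which $K=x_1x_1'/w_1+Dx_2x_2'$ with some $D>0$. Since $0<R_2\le2x_2'Hx_2-(x_2'Hx_2)^2$, we have $x_2'Hx_2<2$. The function $h$ is operator monotone, so $x_2'Hx_2\ge h(D)$, and hence $D<u_0$. Now (A.5) gives $\varepsilon\le4/w_1+4u_0\delta^2\le4/w_1+\varepsilon/2$. Therefore

$$(p-1)\phi(\delta)\le w_1\le8/\varepsilon .$$

Third, take (3.1) with $N=p-1$ and all $\rho_j=\delta$. For $j\ge1$,

$$w_j=b+\phi(\sqrt\delta)+(p-2)\phi(\delta)\le16/\varepsilon .$$

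In Lemma 2 we then have $v_j\ge\varepsilon/17$ and $u\ge(p-1)\delta\varepsilon/17\ge u_0$. Hence $R_0\le g(u)\le0$, a contradiction. ∎

## Proof of Theorem 3

For any design, apply Lemma 1 with $f=h$ and $b=1$. Let $s\in[0,1]$ be the mean of $k_2,\dots,k_r$. Since $h(1)=1$ and $u\{1-h(u)\}$ is concave,

$$\max_jB_j=\frac{\sum_{i\ge2}k_i\{1-h(k_i)\}}{1+\sum_{i\ge2}k_i}\le Q(s):=\frac{(r-1)s\{1-h(s)\}}{1+(r-1)s}.$$

We have $Q(0)=Q(1)=0$. For $0<s<1$ and $z=s/(1-s)$,

$$Q(s)=\frac{(r-1)\eta}{1+r\eta+rz+\eta/z}\le\frac{(r-1)\eta}{(1+\sqrt{r\eta})^2},$$

with equality at $z=\sqrt{\eta/r}$.

For this value of $s$, take the equicorrelated design with $p=r$ whose eigenvalues are proportional to $1,s,\dots,s$. Put $d_j=1/w_j$. Since $h$ is operator concave and operator monotone, $r^{-1}\sum_jB_j$ is convex and nonincreasing in $d$. It is also symmetric in $d$, and the set $\{d\ge0:\|K\|\le1\}$ is convex and symmetric.

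The average is therefore minimized by equal weights with $\|K\|=1$. There $K$ has eigenvalues $1,s,\dots,s$, and the average equals $Q(s)$. So $\max_jB_j\ge Q(s)$ for all admissible weights. ∎

## Proof of Theorem 4

At $\lambda=\infty$, the result follows from $\bar V_\infty\ge V_\infty$, Theorem 1, and the Remark with $\sigma=0$.

Let $\lambda$ be finite, and put

$$c=1+\lambda,\qquad b=1-2/c,\qquad\Sigma=XX'/p,\qquad P=K(K+\lambda I)^{-1}.$$

Then $\gamma=b/(1+b)$, and

$$\bar R:=\frac1p\sum_jR_j=2c\,\mathrm{tr}(\Sigma P)-c^2\,\mathrm{tr}(\Sigma P^2).$$

**Lower bound.** Let $s_1\ge\dots\ge s_r\ge0$ be the eigenvalues of $\Sigma$. They sum to one. Equal weights give $K/\lambda=t\Sigma$, where $t>0$ is arbitrary. With $m(t)=\sum_its_i^2/(1+ts_i)$, direct differentiation gives

$$\bar R(t)=c^2\{tm'(t)-bm(t)\}=c^2t^{1+b}\,\frac d{dt}\{t^{-b}m(t)\}.$$

Let $\varepsilon=\sup_t\bar R(t)$ and $t_1=1/(cs_1)\le r$. At $t_1$ the largest eigenvalue of $P$ is $1/(c+1)$, so

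$$\varepsilon\ge c\,m(t_1)\ge cs_1/(c+1).$$

Thus $m(t_1)\le\varepsilon/c$ and $1/t_1\le(c+1)\varepsilon$. By Jensen's inequality, $m(r)\ge1/2$. Integrating from $t_1$ to $r$ gives

$$\frac{r^{-b}}2\le t_1^{-b}\Big(\frac\varepsilon c+\frac\varepsilon{bc^2}\Big)\le(c+1)^b\Big(\frac1c+\frac1{bc^2}\Big)\varepsilon^{1+b}.$$

Hence $\varepsilon\ge c_\lambda r^{-\gamma}$.

**Upper bound.** Fix $0<\theta<\gamma$ and put $\nu=\theta/(1-\theta)<b$. Fix $c_1\in(2,c)$ with $\nu<1-2/c_1$, and $\delta>0$ with $(2\delta)^\theta<1-2/c_1$. Constants $C$ depend only on these numbers. All $o(\cdot)$ terms are uniform as $r\to\infty$.

*Step 1: the design.* Let $S=\mathrm{diag}(s_1,\dots,s_r)$, where $s_i=\kappa i^{\theta-1}$ and $\mathrm{tr}\,S=1$. Then $\kappa\sim\theta r^{-\theta}$ and $s_r\asymp1/r$. Since $\theta<1/2$, we also have $\|S\|_F\le Cr^{-\theta}$.

Let $Z$ be an $r\times p$ standard Gaussian matrix with $p=\lceil r\log r\rceil$. Let $X$ consist of the normalized columns of $S^{1/2}Z$.

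We use the following bound of Davidson and Szarek [2001]. For $N\ge t$, the singular values of an $N\times t$ standard Gaussian matrix all lie in $\sqrt N\pm(\sqrt t+x)$ with probability at least $1-2e^{-x^2/2}$. It gives $\|ZZ'/p-I\|\to0$ in probability. Since $s_1\log p\to0$, Gaussian concentration shows that the column lengths of $S^{1/2}Z$ tend to one uniformly, in probability.

So $(1-o(1))S\preceq\Sigma\preceq(1+o(1))S$ with probability tending to one. On this event, because $(P^2)_{ii}\ge P_{ii}^2$, all weights satisfy

$$\bar R\le2c\max(\Gamma,0),\qquad\Gamma=\sum_is_i(2P_{ii}-c_1P_{ii}^2).\tag{A.6}$$

*Step 2: a reference profile.* Put $\mu(t)=(t/r)^\nu$ and $t_0=r^\theta(\log r)^{2/\nu}$, so that $\mu(t_0)=r^{-\theta}\log^2r$. For $t_0/2\le t\le(1-\delta)r$, define

$$\pi_i(t)=\frac{\tau s_i}{1+\tau s_i},\qquad\text{where }\tau\text{ solves }\sum_i\pi_i(t)=t .$$

We have $t\le\tau$ and $\tau s_r\le t/(r-t)$, so $\tau\asymp t$. The indices $i\ge r/2$ alone show that

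$$\frac{dt}{d\log\tau}=\sum_i\pi_i(1-\pi_i)\ge\frac tC .$$

Hence, in this range,

$$t'=(1+o(1))t\quad\text{implies}\quad\pi_i(t')=(1+o(1))\pi_i(t)\ \text{ for all }i.\tag{A.7}$$

Put $m=(\kappa\tau)^{1/(1-\theta)}$. Then $m\to\infty$, $m\le Cr$ and $\kappa m^\theta\asymp\mu(t)$. Comparing a monotone sum with its integral gives, for $k=1,2$,

$$\sum_is_i\pi_i^k=\kappa m^\theta\{I_k(r/m)+o(1)\},\qquad I_k(v)=\int_0^v\frac{x^{\theta-1}\,dx}{(1+x^{1-\theta})^k}.$$

In terms of the beta function, $I_k(\infty)=B(\nu,k-\nu)/(1-\theta)$. Thus $I_2(\infty)=(1-\nu)I_1(\infty)$.

The function $2I_1-c_1I_2$ starts at zero, decreases, and then increases to the limit $\{2-c_1(1-\nu)\}I_1(\infty)<0$. It is therefore at most a negative constant on $[1/C,\infty)$. We conclude that

$$\sum_is_i\pi_i\le C\mu(t),\qquad\sum_is_i(2\pi_i-c_1\pi_i^2)\le-\mu(t)/C.\tag{A.8}$$

*Step 3: arbitrary weights.* Fix a design of rank $r$ that satisfies (A.6) and the conclusion of Lemma 5. By continuity it suffices to treat finite weights. Put $t=\mathrm{tr}P$.

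Suppose first that $t_0\le t\le(1-2\delta)r$. By Lemma 4, $P=E\,\Pi_J$ for a random set $J$. Chernoff's bound gives $\big||J|-t\big|\le t^{2/3}$, except with probability at most $2\exp(-t^{1/3}/3)=o(\mu(t))$. Lemma 5, (A.7) and (A.8) then give

$$\sum_is_i|P_{ii}-\pi_i(t)|=o(\mu(t)).$$

By (A.8), it follows that $\Gamma<0$ and $\mathrm{tr}(SP)\le C\mu(t)$.

If $t<t_0$, decrease all weights by a common factor until the trace equals $t_0$. This increases $P$ in the semidefinite order. So the original weights satisfy $\Gamma\le2\,\mathrm{tr}(SP)\le C\mu(t_0)$.

If $t>(1-2\delta)r$, then

$$\sum_is_i(1-P_{ii})\le\sum_{i\le\lceil2\delta r\rceil}s_i\to(2\delta)^\theta .$$

So $\sum_is_iP_{ii}\ge2/c_1$ for large $r$, and Jensen's inequality gives $\Gamma\le0$.

In all three cases, $\bar R\le Cr^{-\theta}\log^2r$. Since $\theta<\gamma$ is arbitrary, the upper bound follows. ∎

For a set $J$ of covariates, $\Pi_J$ denotes the orthogonal projection onto the span of $\{x_j:j\in J\}$. The next lemma is known; see Dereziński, Khanna and Mahoney [2020]. We include its short proof.

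**Lemma 4** *Draw $J$ with probability proportional to $\det(X_J'X_J)\prod_{j\in J}(\lambda w_j)^{-1}$. Then $E\,\Pi_J=P$. The size $|J|$ is distributed as a sum of independent Bernoulli variables, and $E|J|=\mathrm{tr}P$.*

*Proof.* Expansion in principal minors shows that the normalizing constant is $\det(I+K/\lambda)$. It also gives $Ez^{|J|}=\det(I+zK/\lambda)/\det(I+K/\lambda)$, which proves the claims about $|J|$.

Apply the same expansion after appending a column $v$. This gives

$$\frac{\det(I+K/\lambda+vv')}{\det(I+K/\lambda)}=1+E\,v'(I-\Pi_J)v .$$

The left side equals $1+v'(I-P)v$, and $v$ is arbitrary. ∎

For one fixed set, approximations of the following kind are standard; compare Dereziński, Liang, Liao and Mahoney [2020]. We need one that holds for all sets at once, because the weights depend on the design.

**Lemma 5** *For the random design of Step 1, with probability tending to one,*

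$$\sum_is_i\big|(\Pi_J)_{ii}-\pi_i(|J|)\big|=o(\mu(|J|))$$

*uniformly over all $J$ with $t_0/2\le|J|\le(1-\delta)r$.*

*Proof.* Fix $J$ with $|J|=t$. Let $U$ be the column space of $Z_J$, which is a uniformly distributed subspace of dimension $t$. Write $\Pi[U]$ for the projection onto a subspace $U$. Then $\Pi_J=\Pi[S^{1/2}U]$. Denote the sum in the statement by $f(U)$.

*Typical value.* Let $\zeta_i\in\mathbb R^t$ be the rows of $Z_J$. Put

$$M=\sum_ls_l\zeta_l\zeta_l',\qquad M_i=M-s_i\zeta_i\zeta_i',\qquad q_i=\zeta_i'M_i^{-1}\zeta_i .$$

The Sherman–Morrison formula gives $(\Pi_J)_{ii}=s_iq_i/(1+s_iq_i)$. With probability tending to one, the following hold for all $i$.

- $M_i\succeq I/C$, by the singular value bound, $s_r\asymp1/r$ and $t\le(1-\delta)r$.
- $|q_i-\mathrm{tr}M_i^{-1}|\le C\sqrt t\log r=o(t)$, by Bernstein's inequality conditionally on $M_i$.
- $0\le\mathrm{tr}M_i^{-1}-\mathrm{tr}M^{-1}\le C$, because $M_i^{-1}-M^{-1}$ has rank one and lies between $0$ and $M_i^{-1}$.
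- $\mathrm{tr}M\le2t$, and hence $\mathrm{tr}M^{-1}\ge t/2$.

On this event, $\max_iq_i/\min_iq_i=1+o(1)$. Since $\mathrm{tr}\,\Pi_J=t$, the number $\tau$ lies between $\min_iq_i$ and $\max_iq_i$. So $(\Pi_J)_{ii}=(1+o(1))\pi_i(t)$. By (A.8), the median of $f$ is $o(\mu(t))$.

*Truncation.* Let $\tilde S=\mathrm{diag}(\min\{s_i,t^{-1}\log r\})$. Define $\tilde f$ like $f$, with $\Pi[\tilde S^{1/2}U]$ in place of $\Pi[S^{1/2}U]$.

The two diagonal matrices differ only in their first $k\le(\kappa t/\log r)^{1/(1-\theta)}$ entries. Hence the two subspaces share a subspace of codimension at most $k$. Their projections therefore differ by a difference of two projections of rank at most $k$. It follows that

$$|f-\tilde f|\le2\sum_{i\le k}s_i\le C\mu(t)(\log r)^{-\nu}=o(\mu(t)).$$

*Concentration.* For subspaces $U_1,U_2$ of equal dimension,

$$\|\Pi[U_1]-\Pi[U_2]\|_F=\sqrt2\,\|(I-\Pi[U_2])\Pi[U_1]\|_F .$$

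For invertible $T$ we also have

$$(I-\Pi[TU_2])\Pi[TU_1]=(I-\Pi[TU_2])\,T\,(I-\Pi[U_2])\Pi[U_1]\,T^{-1}\Pi[TU_1].$$

So applying $T$ multiplies the Frobenius distance between projections by at most $\|T\|\,\|T^{-1}\|$. For $T=\tilde S^{1/2}$ this factor is at most $C\sqrt{r\log r/t}$.

Write $U=OU_0$, with $U_0$ fixed and $O$ uniform on $SO(r)$. As a function of $O$, $\tilde f$ is Lipschitz in the Frobenius norm, with constant

$$L\le C\|S\|_F\sqrt{r\log r/t}\le Cr^{-\theta}\sqrt{r\log r/t}.$$

An $L$-Lipschitz function on $SO(r)$ exceeds its median by $x$ with probability at most $2\exp\{-rx^2/(CL^2)\}$; see Vershynin [2018, Theorem 5.2.7]. Take $x=r^{-\theta}(\log r)^{3/2}$, which is $o(\mu(t))$. The probability is then at most $2\exp(-t\log^2r/C)$. There are at most $p^t$ sets of size $t$, and $\log p\le2\log r$. A union bound over $J$ and $t$ completes the proof. ∎

## Proof of Proposition 1

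The optimality conditions in step 1 are $x_j'\hat Kx_j=\sum_ka_{jk}^2\hat d_k\ge1$, with equality whenever $\hat d_j>0$. Multiplying by $\hat d_j$ and summing gives $\mathrm{tr}\hat K^2=\mathrm{tr}\hat K$. Hence $\|\hat K-I/2\|_F^2=r/4$, and so $\|\hat K\|\le(1+\sqrt r)/2$.

The returned weights give $K=\hat K/\|\hat K\|$. Since $g(u)\ge u$ on $[0,1]$,

$$R_j\ge x_j'Kx_j\ge\frac2{1+\sqrt r}.\qquad∎$$

# References

X. Chen, G. Kutyniok, K.A. Okoudjou, F. Philipp, and R. Wang. Measures of scalability. IEEE Transactions on Information Theory, 61:4410–4423, 2015.

K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In Handbook of the Geometry of Banach Spaces, volume 1, pages 317–366, 2001.

M. Dereziński, R. Khanna, and M.W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. Advances in Neural Information Processing Systems, 33, 2020.

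M. Dereziński, F. Liang, Z. Liao, and M.W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. Advances in Neural Information Processing Systems, 33, 2020.

C. Genovese, J. Jin, and L. Wasserman. Revisiting marginal regression. arXiv:0911.4080, 2009.

J. Huang, S. Ma, H. Li, and C.-H. Zhang. The sparse Laplacian shrinkage estimator for high-dimensional regression. Annals of Statistics, 39:2021–2046, 2011.

A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

S. Kakutani. A generalization of Brouwer's fixed point theorem. Duke Mathematical Journal, 8:457–459, 1941.

J. Kim. Weighted Mnet Penalty for Twice Differentiable Convex Losses on High Dimensions. PhD thesis, Seoul National University, 2014.

Y. Kim and J. Jeon. Weighted Mnet penalty for highly correlated. Department of Statistics, Seoul National University, 2014. Cited as reported in Kim [2014].

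G. Kutyniok, K.A. Okoudjou, F. Philipp, and E.K. Tuley. Scalable frames. Linear Algebra and its Applications, 438:2225–2238, 2013.

S. Liu and E. Dobriban. Ridge regression: structure, cross-validation, and sketching. International Conference on Learning Representations, 2020.

D. Speed, G. Hemani, M.R. Johnson, and D.J. Balding. Improved heritability estimation from genome-wide SNPs. American Journal of Human Genetics, 91:1011–1021, 2012.

R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

B. Zhao and H. Zhu. Cross-trait prediction accuracy of high-dimensional ridge-type estimators in genome-wide association studies. arXiv preprint, 2019.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. Journal of the Royal Statistical Society, Series B, 67:301–320, 2005.
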